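# Noise stability characterizes learning under unconcentrated distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio showed that linear threshold functions can be learned attribute-efficiently whenever the marginal distribution of the relevant variables is unconcentrated, however the other variables behave. We ask which families of functions can be learned under that assumption. For statistical query algorithms the answer is exactly the noise-stable families. Every other family is hard, even with noiseless labels and perfectly uniform relevant variables. For monotone families the same dichotomy holds for all algorithms, unless juntas can be learned in fixed polynomial time. We also show that recursive majority, which is easy under the uniform distribution, becomes as hard as distribution-free learning of arbitrary formulas once correlated irrelevant variables are added.

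## 1 Introduction

An *instance* of a function $f:\{-1,1\}^k\to\{-1,1\}$ consists of a distribution $\mathcal D$ over $\{-1,1\}^n$ and distinct indices $s_1,\dots,s_k$, both unknown to the learner. An example $x\sim\mathcal D$ receives the label
$$y=f(x_{s_1},\dots,x_{s_k}).$$
Let $\mathcal D^{rel}$ be the law of these $k$ relevant variables, and let $\mathcal U_k$ be uniform on $\{-1,1\}^k$. The instance is *$\tau$-unconcentrated* if $\|\mathcal D^{rel}\|_2\le\tau\|\mathcal U_k\|_2$. Thus $\tau=1$ means that the relevant variables are independent fair coins.

Long and Servedio [14] proved that, for fixed $\tau$ and error $\epsilon$, smooth boosting learns decision lists and linear threshold functions in $\mathrm{poly}(n)$ time from $\mathrm{poly}(k,\log n)$ examples. Their assumption is unusual in saying nothing about the irrelevant variables, which may be correlated with the relevant ones in any way. Many more functions are learnable when all $n$ variables are uniform, including monotone juntas [15] and read-once majority formulas of logarithmic depth [7]. Which of these results survive when only the relevant variables are uniform? Extra variables could in principle be ignored, but the learner does not know which ones they are.

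**The approach and results.** Let $\mathcal F$ be a family of functions of any arities. We call $\mathcal F$ *learnable at $\tau$* if, for each fixed $\epsilon>0$, some $\mathrm{poly}(n)$-time algorithm outputs a circuit of error at most $\epsilon$, with probability at least $2/3$, on every $\tau$-unconcentrated instance of every $f\in\mathcal F$. We call it *SQ learnable at $\tau$* if this accuracy can be reached with $\mathrm{poly}(n)$ statistical queries of tolerance $1/\mathrm{poly}(n)$ and unlimited computation.

Let $V_f(\delta)$ be twice the probability that $f$ changes value when each bit of a uniform input is resampled independently with probability $\delta$. Following [1], $\mathcal F$ is *noise stable* if $\sup_{f\in\mathcal F}V_f(\delta)\to0$ as $\delta\to0$.

**Theorem 1** *For every family $\mathcal F$ the following are equivalent.*

*(a) $\mathcal F$ is noise stable.*

*(b) For all fixed $\tau$ and $\epsilon$, $\mathcal F$ is learned by a polynomial-time statistical query algorithm that can be simulated with $\mathrm{poly}(k)\log n$ examples.*

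*(c) $\mathcal F$ is SQ learnable at $\tau=1$.*

So in this model any efficient statistical query learner can be replaced by an attribute-efficient one that works for every fixed $\tau$.

Parities are not noise stable, and Gaussian elimination learns them, so a version for general algorithms needs a restriction on $\mathcal F$. It is enough that its members be *unate*, that is, monotone after negating some variables. Decision lists and linear threshold functions are unate.

**Theorem 2** *Suppose some family of unate functions is learnable at $\tau=1$ but is not noise stable. Then there is a constant $c$ such that, for every $j$, functions of $j$ out of $N$ variables can be PAC learned under all distributions in time $O_j((N/\epsilon)^c)$.*

Such algorithms are widely believed not to exist. Even under the uniform distribution, the algorithms of [15, 22] have an exponent linear in $j$.

For a specific family we obtain cryptographic hardness. Let $R_t$ be the complete ternary tree of majority gates of depth $t$.

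**Theorem 3** *Suppose that, for some fixed $\epsilon<1/2$, a polynomial-time algorithm learns $\{R_t\}$ to error $\epsilon$ at $\tau=1$. Then Boolean formulas are PAC learnable in polynomial time under all distributions. In particular, by [12], RSA can be inverted and Blum integers can be factored in randomized polynomial time.*

All the lower bounds hold even if the learner knows $f$. They rest on one device. We give each relevant variable a row of decoys. On some examples every decoy equals the relevant variable in its row, and these examples say nothing about where the relevant variables are. We choose those examples so as to make $\mathcal D^{rel}$ uniform, which leaves us free to use any distribution of bounded density on the remaining examples. The main work is to show that instability always supplies a hard distribution of this kind, on a fraction of the examples that does not shrink as the hardness grows.

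**Relation to previous work.** Klivans, O'Donnell and Servedio [13] showed that noise stability suffices for learning under the uniform distribution. The implication (a)$\Rightarrow$(b) is a routine combination of their idea with the smooth boosting approach of [14]. Our contribution is the converse, which fails when all variables are uniform. In that setting Joshi, Misiakiewicz and Srebro [9] characterize the query complexity of a junta by its leap exponent, which is 1 for every nonconstant monotone function.

The closest lower bounds are those of Dachman-Soled, Feldman, Tan, Wan and Wimmer [2]. They characterize *agnostic* statistical query learning by polynomial approximation, and their hard instances corrupt the labels. Our labels are never altered. Lemma 4 uses duality and hypercontractivity in the spirit of their work, and the calculation in Lemma 3 is of a standard kind [6, 20].

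Kearns, Li, Pitt and Valiant [11] reduce general formulas to monotone read-once formulas by duplicating variables, but this makes $\tau$ exponentially large. To reach $\tau=1$ we use the private-messages protocol of Feige, Kilian and Naor [5]. Amplifying hardness with a noise-sensitive outer function is an idea of O'Donnell [17]. It was used in [3] to construct secret monotone functions that are hard under the uniform distribution. In Theorem 3 the function is public and is easy under that distribution.

## 2 Random restrictions and statistical queries

We use standard Fourier analysis; see [18]. A restriction $\rho\sim\mathcal R_\delta$ leaves each variable free with probability $\delta$ and otherwise fixes it to a uniform sign. Write $f_\rho$ for the restricted function and $\mathcal U_\rho$ for the uniform distribution on completions of $\rho$. Then $\sum_\rho\Pr[\rho]\,\mathcal U_\rho=\mathcal U_k$, and
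$$V_f(\delta)=\mathbf E_\rho\mathrm{Var}(f_\rho)=\sum_T\hat f(T)^2\big(1-(1-\delta)^{|T|}\big).\tag{1}$$
In particular $V_f$ is nondecreasing. Put $a_\rho=\min_{b=\pm1}\Pr[f_\rho=b]$. Inequalities between measures are pointwise.

**Lemma 1** *Suppose $V_f(\delta)\ge\alpha$, and let $B$ be a set of restrictions of probability at most $\alpha/8$ under $\mathcal R_\delta$. Call $\rho$ good if $\rho\notin B$ and $a_\rho\ge\alpha/16$. Then $\sum_{\rho\text{ good}}\Pr[\rho]\,a_\rho\ge\alpha/8$.*

**Proof:** Since $\mathrm{Var}(f_\rho)\le4a_\rho$, we have $\mathbf Ea_\rho\ge\alpha/4$. Since $a_\rho\le1/2$, each of the two excluded kinds of restriction contributes at most $\alpha/16$. ∎

A *statistical query* [10] is a function $g(x,y)\in[-1,1]$. With tolerance $\gamma\le1$, the answer may be any number within $\gamma$ of its expectation. We write $Q\ge1$ for the number of queries.

We need two classical inequalities. Bonami's inequality says that $\mathbf Eq^4\le9^d(\mathbf Eq^2)^2$ for a polynomial $q$ of degree at most $d$ in uniform signs [18]. Harris's inequality says that nondecreasing functions of independent bits have nonnegative covariance [8].

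## 3 Weak hypotheses for noise-stable functions

**Lemma 2** *Fix a $\tau$-unconcentrated instance of $f$, and suppose $V_f(1/d)\le\epsilon^2/(8\tau^2)$. Let $M(x,y)\in[0,1]$ satisfy $\mathbf E_{\mathcal D}M\ge\epsilon$. Then some signed parity $\chi$ of at most $d$ variables has*
$$\mathbf E_{\mathcal D}[My\chi]\ge\frac{\epsilon}{2(k+1)^{d/2}}.$$

**Proof:** Let $q$ be the part of $f$ of degree at most $d$. By (1), $\mathbf E_{\mathcal U_k}(f-q)^2\le2V_f(1/d)$. Cauchy–Schwarz gives $\mathbf E_{\mathcal D}|f-q|\le\tau\sqrt{2V_f(1/d)}\le\epsilon/2$, so $\mathbf E_{\mathcal D}[Myq]\ge\epsilon/2$. The absolute values of the coefficients of $q$ sum to at most $(k+1)^{d/2}$, and the lemma follows by averaging. ∎

## 4 Disguises for unstable functions

A *$(p,d,K)$-disguise* of $f$ is a finite collection of weights $p_\ell$ summing to $p>0$, product distributions $\nu_\ell$ on $\{-1,1\}^k$, and distributions $\mu_{\ell,b}$ supported on $f^{-1}(b)$ for $b=\pm1$, such that:

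- $\mu_{\ell,b}$ and $\nu_\ell$ have the same marginal on every set of at most $d$ coordinates;
- $\mu_{\ell,b}\le K\nu_\ell$;
- the measure $\mu:=\sum_\ell p_\ell(\mu_{\ell,1}+\mu_{\ell,-1})/2$ satisfies $\mu\le\mathcal U_k$.

**Lemma 3** *If $f$ has a $(p,d,K)$-disguise, then learning $f$ to error $p/4$ at $\tau=1$ with statistical queries requires*
$$Q/\gamma^2\ge\lfloor n/k\rfloor^{d+1}/(26K).$$

**Proof:** Let $N=\lfloor n/k\rfloor$. Use variables $x_{i,t}$ with $i\in[k]$, $t\in[N]$, and set any others to 1. For $S\in[N]^k$, let the relevant variables be $x_S=(x_{i,S_i})_i$. Generate a labeled example as follows.

- With probability $p_\ell$, pick a uniform label $b$ and draw $x_S\sim\mu_{\ell,b}$. Draw every other $x_{i,t}$ independently from the $i$th marginal of $\nu_\ell$.
- With the remaining probability $1-p$, draw $z$ from $(\mathcal U_k-\mu)/(1-p)$. Set $x_{i,t}=z_i$ for all $t$, and use the label $f(z)$.

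The label is always $f(x_S)$, and $x_S$ is uniform. Define a *null* distribution in the same way, except that in the first case $x_S$ is drawn from $\nu_\ell$. The null does not depend on $S$, and every hypothesis has error at least $p/2$ on it.

Fix a query $g$, and condition on $\ell$ and $b$. The true distribution has density $1+\phi(x_S)$ with respect to the null, where $\phi=\mu_{\ell,b}/\nu_\ell-1$. Expand $\phi$ and $g_b=g(\cdot,b)$ in the orthonormal basis formed by products of standardized nonconstant coordinates. We have $\hat\phi(T)=0$ for $|T|\le d$, and $\sum_T\hat\phi(T)^2\le K$. The squared difference between the two conditional expectations of $g$ is therefore
$$\Big(\sum_{|T|>d}\hat\phi(T)\,\hat g_b(S|_T)\Big)^2\le K\sum_{|T|>d}\hat g_b(S|_T)^2,$$
where $S|_T=\{(i,S_i):i\in T\}$. For uniform $S$, a given set of $r$ variables has the form $S|_T$ with probability at most $N^{-r}$. By Parseval, the right side has mean at most $KN^{-d-1}$. By convexity, the difference $e_S(g)$ between the unconditional expectations satisfies
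$$\mathbf E_S\,e_S(g)^2\le p^2KN^{-d-1}.\tag{2}$$

Let the oracle return the null expectation whenever this is a legal answer. Fix the learner's coins and consider its run on the null answers. It can succeed on $S$ only if one of those $Q$ queries has $|e_S|>\gamma$, or the error indicator of the resulting hypothesis has $|e_S|\ge p/4$. By (2) and Markov's inequality, $2/3\le(Q/\gamma^2+16)KN^{-d-1}$. Since $Q/\gamma^2\ge1$, the lemma follows. ∎

To construct disguises, write $W(g)=\sum_{1\le|T|\le2d}\hat g(T)^2$.

**Lemma 4** *Let $A\subseteq\{-1,1\}^m$ have density $a>0$, and suppose $W(\mathbf 1_A)\le(a/2)^39^{-d}$. Then $A$ supports a $d$-wise uniform distribution that is at most $(2/a)\,\mathcal U_m$.*

**Proof:** It suffices to find a function $0\le u\le\mathbf 1_A$ with mean $a/2$ whose Fourier coefficients of degrees $1,\dots,d$ vanish. The vectors $(\hat u(T))_{|T|\le d}$ with $0\le u\le\mathbf 1_A$ form a compact convex set. By separation, it is enough to show that every polynomial $q$ of degree at most $d$ with $\mathbf Eq^2=1$ satisfies
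$$\mathbf E[\mathbf 1_A\max(q,0)]\ge(a/2)\,\mathbf Eq.\tag{3}$$
The polynomial $q^2$ has degree at most $2d$ and $L_2$-norm at most $3^d$. Hence $\mathbf E[\mathbf 1_Aq^2]\ge a-3^d\sqrt{W(\mathbf 1_A)}\ge a/2$. Hölder's inequality now gives
$$\mathbf E[\mathbf 1_A|q|]\ge\frac{\mathbf E[\mathbf 1_Aq^2]^{3/2}}{(\mathbf Eq^4)^{1/2}}\ge(a/2)^{3/2}3^{-d}\ge\sqrt{W(\mathbf 1_A)}.$$
Also $\mathbf E[\mathbf 1_Aq]\ge a\,\mathbf Eq-\sqrt{W(\mathbf 1_A)}$. The average of these two bounds is (3). ∎

An unstable function may have plenty of low-degree weight. However, its restrictions cannot have such weight at every scale.

**Lemma 5** *Suppose $V_f(\delta)\ge\alpha$ and $\ln(1/\delta)\ge2^{17}d\,9^d/\alpha^4$. Then $f$ has a $(p,d,32/\alpha)$-disguise with $p\ge\alpha/8$.*

**Proof:** Under $\mathcal R_\eta$, the expected Fourier weight of $f_\rho$ at degree $r$ is
$$\sum_{|T|\ge r}\hat f(T)^2\binom{|T|}{r}\eta^r(1-\eta)^{|T|-r}.$$
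For $1\le r\le t$ we have $\int_0^1\binom tr\eta^{r-1}(1-\eta)^{t-r}\,d\eta=1/r$. Consequently
$$\int_\delta^1\mathbf E_{\rho\sim\mathcal R_\eta}W(f_\rho)\,\frac{d\eta}{\eta}\le2d,$$
so some $\eta\in[\delta,1]$ has $\mathbf EW(f_\rho)\le2^{-16}\alpha^49^{-d}$. Since $V_f(\eta)\ge\alpha$, Markov's inequality lets us apply Lemma 1 at $\eta$ with $B=\{\rho:W(f_\rho)>2^{-13}\alpha^39^{-d}\}$.

For good $\rho$, each set $A=f_\rho^{-1}(b)$ has density at least $a_\rho\ge\alpha/16$, and $W(\mathbf 1_A)=W(f_\rho)/4\le(\alpha/32)^39^{-d}$. Lemma 4 gives a distribution $\mu_{\rho,b}\le(2/a_\rho)\,\mathcal U_\rho$ on $A$ that agrees $d$-wise with $\mathcal U_\rho$. Take $\nu_\rho=\mathcal U_\rho$ and $p_\rho=\Pr[\rho]a_\rho$. The two distributions $\mu_{\rho,\pm1}$ have disjoint supports, so
$$p_\rho(\mu_{\rho,1}+\mu_{\rho,-1})/2\le\Pr[\rho]\,\mathcal U_\rho.$$
Summing over good $\rho$ completes the proof. ∎

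## 5 Universal encodings

For general algorithms we need to translate examples of an arbitrary hard problem into examples of $f$.

A *tree function of depth 0* is any of the four Boolean functions of one bit. A tree function of depth $h+1$ applies an arbitrary two-bit gate to two tree functions of depth $h$, which read the first and second halves of its $2^{h+1}$ inputs. Applying a one-bit function to the output of a tree function gives a tree function of the same depth.

A *projection with wiring* $c:[k]\to[2^h]$ is a map $\pi(\xi)=(\pi_i(\xi_{c(i)}))_{i\le k}$, where each $\pi_i$ is a one-bit function. We say that $f$ is *$(h,p)$-universal*, for $0<p\le1$, if there are a wiring $c$ and distributions $\mu_b\le(2/p)\,\mathcal U_k$ supported on $f^{-1}(b)$ with the following property. For every tree function $G$ of depth $h$ there is a random projection $\pi$ with wiring $c$, the *encoding* of $G$, such that
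$$\pi(\xi)\sim\mu_{G(\xi)}\quad\text{for every }\xi.$$
The associated *test* accepts a point $v$ with probability $(p/2)2^k\mu_{f(v)}(v)$. A uniform point is accepted with probability $p$, and given acceptance its law is $\bar\mu=(\mu_1+\mu_{-1})/2$. We may always decrease $p$ by adding a coin toss to the test.

**Lemma 6** *Let $f$ be $(h,p)$-universal, and suppose an algorithm learns $f$ to error $\epsilon$ at $\tau=1$. Let $G$ be a known tree function of depth $h$. Suppose examples $z\in\{-1,1\}^N$ come from an arbitrary distribution and have labels $y=G(z_{t_1},\dots,z_{t_{2^h}})$, where the indices are unknown and may repeat. Then one run of the algorithm with $n=kN$ yields, with probability at least $2/3$, a randomized predictor of $y$ with error at most $\epsilon/p$. Each simulated example or prediction uses at most one test and one encoding.*

**Proof:** To simulate an example, draw $v\sim\mathcal U_k$ and run the test.

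- If it rejects, set $x_{i,t}=v_i$ for all $t\in[N]$ and use the label $f(v)$.
- If it accepts, draw an example $(z,y)$, a uniform sign $\sigma$, and an encoding $\pi$ of $\sigma G$. Set $x_{i,t}=\pi_i(z_t)$ and use the label $\sigma y$.

Declare $x_{i,t_{c(i)}}$ to be the $i$th relevant variable. These variables are distinct because they lie in different rows. In the second case, given $z$ and $\sigma$, they have law $\mu_{\sigma y}$, so the label is correct. Averaged over $\sigma$, their law is $\bar\mu$, which is the law of the point $v$ that they replace. Hence $\mathcal D^{rel}=\mathcal U_k$.

A hypothesis $H$ of error at most $\epsilon$ has error at most $\epsilon/p$ conditional on the second case. Given a new $z$, form $x$ as in that case and predict $\sigma H(x)$. ∎

Our basic universal function comes from [5]. Let
$$\Delta(u_1,u_{-1},e,r)=u_e\,r.$$
To encode a gate $G(\xi_1,\xi_2)$, draw uniform signs $\sigma,r_1,r_{-1}$ and output
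$$\big(r_1G(\xi_1,\sigma),\ \ r_{-1}G(\xi_1,-\sigma),\ \ \sigma\xi_2,\ \ r_{\sigma\xi_2}\big).$$
The first three coordinates are independent and uniform, and $\Delta$ evaluates to $G(\xi)$. So the output is uniform on $\Delta^{-1}(G(\xi))$, and $\Delta$ is $(1,1)$-universal.

For $g$ on $m$ bits, write $g\otimes f$ for the function $g(f(x^1),\dots,f(x^m))$ on $m$ disjoint blocks.

**Lemma 7** *If $g$ is $(1,q)$-universal and $f$ is $(h,p)$-universal, then $g\otimes f$ is $(h+1,qp^m)$-universal.*

**Proof:** Let $G$ have subtrees $G_1,G_2$. Draw an encoding $\pi$ in $g$ of the top gate of $G$, with wiring $c$. In block $l$, use an independent encoding in $f$ of $\pi_l\circ G_{c(l)}$. The resulting wiring does not depend on $G$.

If $G(\xi)=b$, the output is distributed as follows: draw $v\sim\mu^g_b$, and then draw the blocks independently from $\mu^f_{v_l}$. Each point has probability at most
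$$(2/q)2^{-m}(2/p)^m2^{-km}=\frac{2}{qp^m}\,2^{-km},$$
as required. The new test accepts when the test of $f$ accepts every block and the test of $g$ accepts $(f(x^l))_l$. ∎

In particular, the $h$-fold composition $\Delta^{\otimes h}$ is $(h,1)$-universal.

## 6 Encodings in monotone functions

We now show that every sufficiently unstable monotone function is universal, with a value of $p$ that does not depend on the depth. Monotonicity enters through the next lemma, a form of an inequality of Newman [16].

**Lemma 8** *Let $Z_1,\dots,Z_r$ be nondecreasing $\{0,1\}$-valued functions of independent bits. For every $z\in\{0,1\}^r$,*
$$\Big|\Pr[Z=z]-\prod_i\Pr[Z_i=z_i]\Big|\le\sum_{i<l}\mathrm{Cov}(Z_i,Z_l).$$

**Proof:** Let $\psi_l$ indicate that $Z_i=z_i$ for all $i<l$. Both functions $\sum_{i<l}Z_i\pm\psi_l$ are nondecreasing. Harris's inequality gives $|\mathrm{Cov}(\psi_l,Z_l)|\le\sum_{i<l}\mathrm{Cov}(Z_i,Z_l)$. Now split off one factor at a time. ∎

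**Lemma 9** *For every $\alpha>0$ and $h\ge1$ there is $\delta>0$ such that every unate $f$ with $V_f(\delta)\ge\alpha$ is $(h,\alpha/16)$-universal.*

**Proof:** Negating variables affects neither the hypothesis nor the conclusion, so assume $f$ is monotone. Let $P=\Delta^{\otimes h}$, a function of $j=4^h$ bits, and put $J=2^j$. Choose an integer $L$ so large that
$$\kappa_0:=\frac{8J^2}{\alpha L}\qquad\text{satisfies}\qquad\theta:=\kappa_0+J\sqrt{\kappa_0}\le\frac{(\alpha/16)^J}{4J+2}.\tag{4}$$
Set $\delta=j^{-L}$. By telescoping, some $\eta\in\{1,j^{-1},\dots,j^{-L+1}\}$ has $V_f(\eta)-V_f(\eta/j)\le1/L$. Also $V_f(\eta)\ge\alpha$.

**Step I: a cube of nearly uncorrelated values.** Draw a uniform coloring $c:[k]\to[j]$, a restriction $\rho\sim\mathcal R_\eta$, and independent points $u^1,u^{-1}\sim\mathcal U_\rho$. For $\omega\in\{-1,1\}^j$ define
$$x^\omega_i=u_i^{\omega_{c(i)}},\qquad Z_\omega=\mathbf 1[f(x^\omega)=1].$$
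Given $c$ and $\rho$, every $x^\omega$ has law $\mathcal U_\rho$. Let $\kappa(c,\rho)$ be the sum of $\mathrm{Cov}(Z_\omega,Z_{\omega'}\mid c,\rho)$ over unordered pairs of distinct vertices. Every term is nonnegative by Harris's inequality.

Suppose $\omega$ and $\omega'$ differ in $r\ge1$ places. Averaged over $c$ and $\rho$, the point $x^{\omega'}$ is obtained from $x^\omega$ by resampling each coordinate independently with probability $\eta r/j$. The corresponding term therefore has mean
$$\tfrac14\big(V_f(\eta)-V_f(\eta r/j)\big)\le1/L.$$
Fix a coloring $c$ with $\mathbf E_\rho\kappa\le J^2/L$. Apply Lemma 1 at $\eta$ with $B=\{\rho:\kappa>\kappa_0\}$.

**Step II: conditioning on the pattern $P$.** Fix a good $\rho$. Let $E$ be the event that $f(x^\omega)=P(\omega)$ for all $\omega$. Put
$$\beta_\omega=\Pr[f_\rho=P(\omega)],\qquad\beta=\prod_\omega\beta_\omega\ge(\alpha/16)^J,$$
and define
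$$g_\omega(x)=\Pr[E\mid x^\omega=x],\qquad g^*_\omega(x)=\frac{\beta}{\beta_\omega}\mathbf 1[f(x)=P(\omega)].$$
We claim that
$$\mathbf E_{\mathcal U_\rho}|g_\omega-g^*_\omega|\le\theta.\tag{5}$$

For $\omega'\ne\omega$ let $m_{\omega'}=\mathbf E[Z_{\omega'}\mid x^\omega]$. These are nondecreasing functions of $x^\omega$. Harris's inequality and the law of total covariance give
$$\mathbf E\,\mathrm{Cov}(Z_{\omega'},Z_{\omega''}\mid x^\omega)\le\mathrm{Cov}(Z_{\omega'},Z_{\omega''}).$$
Given $x^\omega$, the variables $Z_{\omega'}$ are still nondecreasing functions of independent bits. By Lemma 8, replacing their conditional joint probability by the product of their conditional marginals causes a mean absolute error of at most $\kappa_0$.

Next, $Z_\omega$ and $Z_{\omega'}$ are independent and identically distributed given the bits they share, and $m_{\omega'}$ is their common conditional mean. Hence $\mathrm{Var}(m_{\omega'})=\mathrm{Cov}(Z_\omega,Z_{\omega'})\le\kappa_0$. Replacing each conditional marginal by $\beta_{\omega'}$ thus causes a further mean absolute error of at most $J\sqrt{\kappa_0}$ in total. This proves (5).

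**Step III: bounding the density.** Let $E'$ be the event that $E$ holds and $g_\omega(x^\omega)\le2\beta/\beta_\omega$ for all $\omega$. By (5), $\Pr[E]\ge\beta-\theta$. Wherever $g_\omega>2\beta/\beta_\omega$ we have $g_\omega\le2|g_\omega-g_\omega^*|$, so each of the $J$ added conditions removes probability at most $2\theta$. By (4),
$$\Pr[E']\ge\beta-(2J+1)\theta\ge\beta/2.$$
Also $\Pr[E'\mid x^\omega=x]\le2\beta/\beta_\omega$ for every $x$. So, conditional on $E'$, the law of each $x^\omega$ is at most $(4/\beta_\omega)\,\mathcal U_\rho\le(4/a_\rho)\,\mathcal U_\rho$.

**Step IV: the encoding.** Let $p=\frac12\sum_{\rho\text{ good}}\Pr[\rho]a_\rho\ge\alpha/16$. Choose a good $\rho$ with probability $\Pr[\rho]a_\rho/(2p)$, and draw $u^1,u^{-1}$ conditional on $E'$. The map $\omega\mapsto x^\omega$ is a projection with the fixed wiring $c$, and it always satisfies $f(x^\omega)=P(\omega)$. For each $\omega$, the law of $x^\omega$ is at most $(2/p)\,\mathcal U_k$.

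Compose this map with an independent encoding of $G$ in $P$. The law of $\omega$, and hence that of $x^\omega$, then depends only on the value $G(\xi)$. This is the required encoding. ∎

## 7 Encodings in recursive majority

Lemma 9 requires $f$ to be enormous compared with $G$. For recursive majority we can keep the size polynomial. Each use of Lemma 7 decreases $p$, and the next lemma restores it.

**Lemma 10** *Let $f$ be balanced and $(h,p)$-universal with $p\le1/2$, and let $g$ be nonconstant. Then $g\otimes f$ is $(h,p')$-universal for some $p'\ge1-\sqrt{1-V_g(p)}$.*

**Proof:** Write $\mathcal U_k=p\bar\mu+(1-p)\lambda$. The function $f$ is balanced under $\mathcal U_k$ and under $\bar\mu$, so it is balanced under $\lambda$. Let $\lambda_b$ be $\lambda$ conditioned on $f=b$. A uniform input of $g\otimes f$ can be generated in two stages:

1. Draw a restriction $\rho\sim\mathcal R_p$ of the inputs of $g$, and a completion $v\sim\mathcal U_\rho$.
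2. Draw block $l$ from $\mu_{v_l}$ if $l$ is free, and from $\lambda_{v_l}$ if it is fixed.

Let $a_\rho$ refer to $g$, and put
$$p'=2\,\mathbf Ea_\rho=1-\mathbf E_\rho|\mathbf Eg_\rho|\ge1-\sqrt{1-V_g(p)}.$$
To encode $G$, choose $\rho$ with probability $2\Pr[\rho]a_\rho/p'$. For each $b$, choose $v^b$ uniformly among its completions with $g=b$. Fill each fixed block with constants drawn from $\lambda_{\rho_l}$. Fill each free block with an independent encoding of the tree function $\xi\mapsto v_l^{G(\xi)}$. Every block uses the wiring of $f$.

When $G(\xi)=b$, the output is produced by stage 2 from the pair $(\rho,v^b)$. This pair takes any value $(\rho,v)$ with probability at most $(2/p')\Pr[\rho]\,\mathcal U_\rho(v)$. So the output law depends only on $b$ and is at most $2/p'$ times uniform.

The new test computes $v_l=f(x^l)$ and runs the test of $f$ on each block. It lets $\rho$ leave the accepted blocks free and fix the others to $v_l$. It then accepts with probability $a_\rho/\Pr[g_\rho=g(v)]$. ∎

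**Lemma 11** *Fix a rational $p\in(0,1)$. For every $h\ge1$, some $R_t$ with $t=O(h)$ is $(h,p)$-universal, and its test and encodings can be run in expected time $2^{O(h)}$.*

**Proof:** Fixing one input of a majority gate gives AND or OR. So there is a constant $t_1$ such that $\Delta$ is obtained from $R_{t_1}$ by substituting literals and constants. With $m=3^{t_1}$, the function $R_{t_1}$ is therefore $(1,2^{-m})$-universal, the density bound being automatic.

If the inputs of two majority gates form independent pairs of unbiased signs with correlation $u$, their outputs have correlation $(3u+u^3)/4$. Iterates of this map tend to 0 from any $u\in[0,1)$. Hence $V_{R_t}(\eta)\to1$ as $t\to\infty$ for every $\eta>0$. Choose a constant $t_2$ with $V_{R_{t_2}}(4^{-m})\ge3/4$.

The one-bit identity $f_0$ is $(0,1/2)$-universal. Suppose $f_i$ is $(i,1/2)$-universal. By Lemma 7, $R_{t_1}\otimes f_i$ is $(i+1,4^{-m})$-universal. By Lemma 10,
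$$f_{i+1}=R_{t_2}\otimes R_{t_1}\otimes f_i$$
is $(i+1,1/2)$-universal. After $h$ rounds, one more use of Lemma 10 with an outer function of constant depth raises $1/2$ to $p$. The result is $R_t$ with $t=(t_1+t_2)h+O(1)$.

Each layer uses a fixed outer function and fixed rational probabilities. A test makes one recursive call per block. An encoding either makes one recursive call for a block or draws it from some $\lambda_b$. To make that draw, sample uniform points until one has value $b$ and is rejected by the test, which takes at most four trials in expectation. The total expected time is polynomial in $3^t$. ∎

## 8 Putting it all together

**Proof of Theorem 1:** Assume (a). Choose $d$, depending only on $\mathcal F,\tau,\epsilon$, so that Lemma 2 applies to all of $\mathcal F$. Put $\gamma=\epsilon/(6(k+1)^{d/2})$. We boost with the weights of MadaBoost [4]. Start from $F=0$, and at each stage let $M(x,y)=\min(1,e^{-yF(x)})$. Estimate $\mathbf E[My\chi]$ within $\gamma$ for every signed parity $\chi$ of at most $d$ variables. If some estimate is at least $2\gamma$, add $\gamma\chi$ to $F$. Otherwise output $\mathrm{sgn}(F)$.

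On halting, every true correlation is below $3\gamma$, so $\mathbf EM<\epsilon$ by Lemma 2. Since $M=1$ on misclassified examples, the error is below $\epsilon$.

To count stages, let $\varphi(u)=1-u$ for $u\le0$ and $\varphi(u)=e^{-u}$ for $u\ge0$. Its derivative is $-\min(1,e^{-u})$, which is 1-Lipschitz. The nonnegative potential $\mathbf E\varphi(yF)$ starts at 1, and each update lowers it by at least $\gamma^2-\gamma^2/2$. There are thus at most $2/\gamma^2$ updates. With fresh examples at each stage, Hoeffding's bound shows that $O(\gamma^{-4}\log(n^d/\gamma))$ examples suffice. This proves (b), which implies (c).

If (a) fails, there is $\alpha>0$ such that for every $\delta>0$ some $f\in\mathcal F$ has $V_f(\delta)\ge\alpha$. By Lemmas 3 and 5, for every $d$ some $f\in\mathcal F$ requires
$$Q/\gamma^2=\Omega\big(\alpha\lfloor n/k\rfloor^{d+1}\big)$$
at the fixed error $\alpha/32$. Letting $n$ grow shows that no polynomial suffices, so (c) fails. ∎

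For the other two theorems, take $G$ in Lemma 6 to be the complete NAND tree of depth $h$, and append to each example the negations of its variables and the two constants. Every function of $j$ variables then has the form required by the lemma, for a depth $h=h(j)$. So does every formula of size $s$, with $h=O(\log s)$ by Spira's theorem [21].

If $\epsilon/p$ is a constant below $1/2$, Lemma 6 gives a distribution-free weak learner with constant advantage. Its predictor can be made deterministic by sampling several settings of its coins and validating on fresh examples. Boosting [19] then gives a PAC learner with polynomial overhead.

**Proof of Theorem 2:** Take a rational $\alpha$ as above, and fix the assumed learner for error $\alpha/64$. For each $j$, Lemma 9 provides a member of the family that is $(h(j),\alpha/16)$-universal. This function, its test and its encodings are finite objects with rational probabilities, and can be built into the algorithm for $j$. Lemma 6 gives error $1/4$ by running the learner with $n=O_j(N)$. The same learner serves every $j$, so the exponent does not depend on $j$. ∎

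**Proof of Theorem 3:** Choose a rational $p$ with $2\epsilon<p<1$, and apply Lemmas 11 and 6 with $h=O(\log s)$. Then $n$, the tests and the encodings are all polynomial in $s$ and $N$. Truncating unusually long runs turns expected time into worst-case time at a small cost in failure probability. ∎

## 9 Examples and limitations

The same lemmas give sharper information in two familiar cases.

**Linear threshold functions.** Among fixed functions, these are exactly the ones that can be learned at $\tau=1$, to every fixed error, with $Q/\gamma^2=O(n)$.

If $f$ is a threshold function, choose an affine $q$ with $fq\ge1$. Then $\mathbf E[Myq]\ge\mathbf EM$, so the booster of Section 8 works with $d=1$ and constant tolerance. If $f$ is not, the convex hulls of $f^{-1}(1)$ and $f^{-1}(-1)$ meet, and the two sets support distributions with the same mean. Together with the product distribution of that mean, these form a $(2^{-k},1,K)$-disguise for some finite $K$. By Lemma 3, error $2^{-k-2}$ requires $Q/\gamma^2=\Omega_f(n^2)$.

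**Read-once DNF.** Let $f$ be the OR of $2^w$ disjoint ANDs of width $w$, so that $k=w2^w$. Both labels have probability at least $1/4$. For either label set $A$, independence of the terms gives
$$\sum_{T\ne\emptyset}2^{-|T|}\,\widehat{\mathbf 1_A}(T)^2=(u+v)^{2^w}-u^{2^w}\le2^wv\le(3/4)^w,$$
where $u=(1-2^{-w})^2$ and $v=4^{-w}((3/2)^w-1)$. Hence $W(\mathbf 1_A)\le4^d(3/4)^w$. For large $w$, Lemma 4 gives a $(1/4,d,8)$-disguise with $d=\Omega(w)$. In the other direction, $f$ has total influence at most $2w$, so $V_f(\delta)\le2w\delta$ by (1). For $n\ge k^2$ and error $1/16$, the optimal value of $Q/\gamma^2$ at $\tau=1$ is therefore $n^{\Theta(\log k)}$.

For a general function we have not determined the exponent. If $\delta$ is the noise rate at which $V_f$ reaches a constant, our bounds on the exponent are $\Omega(\log\log(1/\delta))$ and $O(1/\delta)$, at suitable constant errors. They suffice to decide which families have a bounded exponent, but we do not know whether the lower bound can be made polynomial in $1/\delta$.
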